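# A short proof that AB-GMRES and BA-GMRES solve least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayami, Yin, and Ito proved that, if $\mathcal R(A)=\mathcal R(B^{\mathrm T})$ and $\mathcal R(A^{\mathrm T})=\mathcal R(B)$, then the AB-GMRES and BA-GMRES methods, in exact arithmetic and without restarts, determine a solution of $\min\|b-Ax\|_2$ without breakdown for every $b$ and every initial guess. We give a short, self-contained proof that treats both methods at once. It reads the least squares residual off a single linear dependence among Krylov vectors and uses no earlier result on GMRES for singular systems. The same argument gives, for each method, a necessary and sufficient condition on an arbitrary matrix $B$.

**Key words.** least squares problems, GMRES method, Krylov subspace method, singular systems, breakdown

**AMS subject classifications.** 65F10, 65F20

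## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ have any shape and any rank, and let $b\in\mathbf R^m$. We study the problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2. \tag{1.1}$$

Its solutions are the vectors $x$ for which $b-Ax$ is orthogonal to $\mathcal R(A)$. Here $\mathcal R$ denotes the range, and $\mathcal N$ will denote the null space.

The GMRES method [10] needs a square matrix. Hayami, Yin, and Ito [6] therefore choose $B\in\mathbf R^{n\times m}$ and run GMRES with $AB$ (AB-GMRES) or with $BA$ (BA-GMRES). Their main theorem [6, Corollaries 3.8 and 3.19] states that, under the condition

$$\mathcal R(A)=\mathcal R(B^{\mathrm T}),\qquad \mathcal R(A^{\mathrm T})=\mathcal R(B), \tag{1.2}$$

both methods determine a solution of (1.1) without breakdown, for every $b$ and every initial guess. There and throughout this paper, arithmetic is exact and the methods are not restarted.

The proof in [6] handles the two methods separately. For each, it relates (1.1) to a square least squares problem, checks that the square matrix has the same range as its transpose, and invokes a theorem of Brown and Walker [1, Theorem 2.4]. That theorem says that GMRES with a square matrix $M$ determines a least squares solution without breakdown, for all right-hand sides and initial guesses, if and only if $\mathcal R(M)=\mathcal R(M^{\mathrm T})$.

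The difficulty thus lies in the theorem of Brown and Walker. They prove it by analyzing the dimensions of the Krylov subspaces and of their images under $M$ and $M^{\mathrm T}$. Hayami and M. Sugihara [5] instead split the algorithm into components along $\mathcal R(M)$ and $\mathcal R(M)^\perp$. Their argument was completed by Hayami and K. Sugihara [4], who separate consistent from inconsistent systems and use an induction on ranks in the Arnoldi relation. Krylov solutions of singular systems have also been studied through the Drazin inverse [7, 2].

In this paper, we prove the main theorem of [6] directly. Let $r_0$ be the initial residual. We take the first linear dependence among $ABr_0,(AB)^2r_0,\dots$ and remove one factor $AB$ from it. After scaling, the resulting vector is the least squares residual, and its coefficients give the iterate at which both methods stop. The proof needs no transformed problem, no matrix decomposition or generalized inverse, and no distinction between consistent and inconsistent problems. The theorem of Brown and Walker follows from the argument by taking $B=I$.

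Obtaining a Krylov solution from a minimal polynomial with nonzero constant term is a classical idea; see Ipsen and Meyer [7]. The step count we use is, for $B=I$, the one used by Du, Fan, and Wang [2], who show that GMRES and a method minimizing $\|Ar\|_2$ end at the same vector when $\mathcal R(A)=\mathcal R(A^{\mathrm T})$. The simplification here comes from one orthogonality relation, which shows both that the constant term is nonzero and that the residual is optimal.

Section 2 fixes the definitions. Section 3 contains the proof of the main theorem. Section 4 derives necessary and sufficient conditions and compares them with the converse statements of [6], one of which needs a correction. Section 5 gives conclusions.

## 2. The AB-GMRES and BA-GMRES methods

Write $\langle\cdots\rangle$ for the linear span. Given a square matrix $M$ and a starting vector $q$, step $i$ of GMRES minimizes $\|q-Mw\|_2$ over
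$$w\in\mathcal K_i(M,q)=\langle q,Mq,\dots,M^{i-1}q\rangle.$$
As in [1], the method runs *without breakdown through step $k$* if

$$Mq,\ M^2q,\ \dots,\ M^kq\quad\text{are linearly independent.} \tag{2.1}$$

In that case the minimizer is unique at each step $i\le k$.

Condition (2.1) also excludes breakdown in the sense of [6], namely a zero subdiagonal entry $h_{i+1,i}$ in the Arnoldi process, at every step $i<k$. Indeed, $h_{i+1,i}=0$ means $M^iq\in\mathcal K_i(M,q)$, whereas (2.1) implies that $q,\dots,M^{k-1}q$ are independent. As usual, $h_{k+1,k}$ may vanish at the step that delivers the solution, as it does already for $M=I$.

Now let $x_0\in\mathbf R^n$ and $r_0=b-Ax_0$. The two methods of [6] are as follows.

- **AB-GMRES** takes $M=AB$ and $q=r_0$, and sets $x_i=x_0+Bw$, where $w$ is the minimizer at step $i$.
- **BA-GMRES** takes $M=BA$ and $q=Br_0$, and sets $x_i=x_0+w$.

A method *determines a least squares solution without breakdown* if, for some $k\ge0$, (2.1) holds and $x_k$ solves (1.1).

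Both methods can be described by the single sequence

$$u_j=(AB)^jr_0\quad(j\ge0),\qquad\text{where } u_j\in\mathcal R(A)\text{ for }j\ge1.$$

Since $(BA)^jBr_0=Bu_j$, they search the same affine space (cf. [6, section 4]),

$$X_i=x_0+\langle Bu_0,\dots,Bu_{i-1}\rangle,\qquad X_0=\{x_0\},$$

whose points have the residuals

$$b-A\Big(x_0-\sum_{j=1}^i c_jBu_{j-1}\Big)=u_0+\sum_{j=1}^i c_ju_j. \tag{2.2}$$

The definitions then read as follows.

| Method | $x_i$ minimizes over $X_i$ | Condition (2.1) |
|---|---|---|
| AB-GMRES | $\lVert b-Ax\rVert_2$ | $u_1,\dots,u_k$ are independent |
| BA-GMRES | $\lVert B(b-Ax)\rVert_2$ | $Bu_1,\dots,Bu_k$ are independent |

By (2.2), when the condition in the last column holds, the corresponding minimizer over $X_k$ is unique.

## 3. Solution of least squares problems without breakdown

From now on, let $k\ge0$ be the largest integer for which $u_1,\dots,u_k$ are linearly independent. These vectors lie in $\mathcal R(A)$, so $k\le\operatorname{rank}A$.

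**Lemma 3.1.** *If*

$$\mathcal N(AB)\subseteq\mathcal N(A^{\mathrm T}), \tag{3.1}$$

*then $X_k$ contains a solution $x_*$ of (1.1).*

*Proof.* By the choice of $k$, there are $c_0,\dots,c_k$, not all zero, with $c_0u_1+\dots+c_ku_{k+1}=0$. Thus

$$s=c_0u_0+c_1u_1+\dots+c_ku_k$$

satisfies $ABs=0$, and (3.1) gives $s\perp\mathcal R(A)$. If $c_0$ were zero, then $s$ would also lie in $\mathcal R(A)$ and hence vanish, contrary to the independence of $u_1,\dots,u_k$. So we may scale to $c_0=1$. By (2.2), $s$ is then the residual of a point $x_*\in X_k$, and $x_*$ solves (1.1) because $s\perp\mathcal R(A)$. ∎

This gives the main theorem of [6], together with the step at which the solution is reached.

**Theorem 3.2.** *Assume (1.2). For all $b\in\mathbf R^m$ and $x_0\in\mathbf R^n$, AB-GMRES and BA-GMRES determine a least squares solution without breakdown. Both produce the same solution at step $k\le\operatorname{rank}A$.*

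*Proof.* Taking orthogonal complements in (1.2) gives
$$\mathcal N(B)=\mathcal R(A)^\perp=\mathcal N(A^{\mathrm T}),\qquad \mathcal N(A)=\mathcal R(B)^\perp.$$
If $ABv=0$, then $Bv\in\mathcal R(B)\cap\mathcal N(A)=\{0\}$, so $A^{\mathrm T}v=0$. Hence (3.1) holds, and Lemma 3.1 provides a solution $x_*\in X_k$.

Since $\mathcal N(B)=\mathcal R(A)^\perp$, the matrix $B$ is injective on $\mathcal R(A)$. So $Bu_1,\dots,Bu_k$ are independent along with $u_1,\dots,u_k$, and neither method breaks down through step $k$.

Finally, $x_*$ minimizes $\|b-Ax\|_2$. It also minimizes $\|B(b-Ax)\|_2$, because $b-Ax_*\in\mathcal R(A)^\perp=\mathcal N(B)$. Therefore $x_k=x_*$ for both methods. ∎

Note that neither method finds a solution before step $k$. All solutions of (1.1) have the same residual $s$, and $ABs=0$. If $X_i$ contained a solution, multiplying (2.2) by $AB$ would give a dependence among $u_1,\dots,u_{i+1}$, so that $i\ge k$.

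## 4. Necessary and sufficient conditions on $B$

The proof of the main theorem is complete. We now show that Lemma 3.1 also gives the exact conditions, with no prior assumption on $B$. We call a method *reliable* for $(A,B)$ if it determines a least squares solution without breakdown for all $b\in\mathbf R^m$ and all $x_0\in\mathbf R^n$.

### 4.1. The AB-GMRES method

**Theorem 4.1.** *AB-GMRES is reliable if and only if (3.1) holds.*

*Proof.* Under (3.1), the method runs without breakdown through step $k$ by the definition of $k$, and $x_k=x_*$ by Lemma 3.1.

If (3.1) fails, take $x_0=0$ and $b$ with $ABb=0$ and $A^{\mathrm T}b\ne0$. Then $u_j=0$ for all $j\ge1$. By (2.2), every point of every $X_i$ has the residual $b$, so none solves (1.1). ∎

The choice of $b$ in the second part follows Brown and Walker [1]. For $m=n$ and $B=I$, condition (3.1) says $\mathcal R(A)\subseteq\mathcal R(A^{\mathrm T})$. These spaces have equal dimension, so Theorem 4.1 becomes their theorem.

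In general, since $\operatorname{rank}AB\le\operatorname{rank}A$, condition (3.1) is equivalent to $\mathcal R((AB)^{\mathrm T})=\mathcal R(AB)=\mathcal R(A)$. In this form, Theorem 4.1 was stated for square $A$ by Jiao and Chen [8, Theorem 2.4], who deduce it from [1].

### 4.2. The BA-GMRES method

**Theorem 4.2.** *BA-GMRES is reliable if and only if (3.1) holds and*

$$\mathcal R(B^{\mathrm T}BA)\subseteq\mathcal R(A). \tag{4.1}$$

*In that case AB-GMRES is reliable too, and both methods produce the same solution at step $k$.*

*Proof.* Condition (4.1) says that

$$Bs\perp Ba\qquad\text{for all } s\in\mathcal R(A)^\perp,\ a\in\mathcal R(A). \tag{4.2}$$

Assume (3.1) and (4.2). Then $\mathcal N(B)\subseteq\mathcal N(AB)\subseteq\mathcal R(A)^\perp$, so $B$ is injective on $\mathcal R(A)$ and there is no breakdown through step $k$. Let $x_*$ be given by Lemma 3.1, and let $s=b-Ax_*$. For every $x$, (4.2) gives

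$$\|B(b-Ax)\|_2^2=\|Bs\|_2^2+\|BA(x_*-x)\|_2^2.$$

Hence $x_k=x_*$, which is also the iterate of AB-GMRES found in Theorem 4.1.

Conversely, let BA-GMRES be reliable. If (3.1) failed, the example in the proof of Theorem 4.1 would leave no solution in any $X_i$. So (3.1) holds. Given $s$ and $a$ as in (4.2), take $b=s+a$ and $x_0=0$. Some iterate $x_i$ solves (1.1), that is, $Ax_i=a$. Since $x_0=0$, the space $X_i$ contains $(1-t)x_i$ for every real $t$, and this point has the residual $s+ta$. Thus $\|Bs+tBa\|_2$ is smallest at $t=0$, which means $Bs\perp Ba$. ∎

The matrix $B^{\mathrm T}BA$ also appears in [6, Theorem 3.11], on the equivalence of (1.1) and $\min\|Bb-BAx\|_2$. Condition (4.1) does not follow from (3.1). For example,

$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\1&1\end{bmatrix}$$

satisfy (3.1), since $AB=A=A^{\mathrm T}$. They violate (4.2), since the columns of $B$ are not orthogonal.

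### 4.3. The case where half of (1.2) is assumed

**Corollary 4.3.**

(a) *If $\mathcal R(A^{\mathrm T})=\mathcal R(B)$, then AB-GMRES is reliable if and only if $\mathcal R(A)=\mathcal R(B^{\mathrm T})$.*

(b) *If $\mathcal R(A)=\mathcal R(B^{\mathrm T})$, then BA-GMRES is reliable if and only if $\mathcal R(B)\cap\mathcal N(A)=\{0\}$.*

*Proof.* (a) Here $\mathcal R(B)\cap\mathcal N(A)=\{0\}$, so $\mathcal N(AB)=\mathcal N(B)$, and (3.1) becomes $\mathcal R(A)\subseteq\mathcal R(B^{\mathrm T})$. Since $\operatorname{rank}A=\operatorname{rank}B$, this inclusion holds only with equality.

(b) Here (4.1) is automatic, and $\mathcal N(A^{\mathrm T})=\mathcal N(B)$. So (3.1) becomes $\mathcal N(AB)\subseteq\mathcal N(B)$, which says $\mathcal R(B)\cap\mathcal N(A)=\{0\}$. ∎

Part (a) is [6, Theorem 3.7]. The criterion in (b) is due to Morikuni and Hayami [9, Theorem 3.1]; see also [3, section 2].

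In [6, Theorem 3.18], statement (b) appears with the stronger criterion $\mathcal R(A^{\mathrm T})=\mathcal R(B)$. The "if" part of that statement is contained in Theorem 3.2. Its "only if" part is false. Take

$$A=\begin{bmatrix}1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.$$

Then $\mathcal R(A)=\mathcal R(B^{\mathrm T})=\mathbf R$ and $\mathcal R(A^{\mathrm T})\ne\mathcal R(B)$. Yet $AB=1$, so whenever $r_0\neq0$, BA-GMRES returns the exact solution $x_0+Br_0$ at step 1. The necessity part of the theorem of Brown and Walker does not apply here: it concerns all right-hand sides in $\mathbf R^n$, while BA-GMRES meets only those in $\mathcal R(B)$.

## 5. Conclusions

We proved that, under (1.2), in exact arithmetic and without restarts, AB-GMRES and BA-GMRES reach the same least squares solution without breakdown, at the same step $k\le\operatorname{rank}A$. The proof uses only the first linear dependence among the vectors $(AB)^jr_0$, $j\ge1$, and the fact that a subspace meets its orthogonal complement in $\{0\}$.

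The same dependence shows that AB-GMRES succeeds for all $b$ and $x_0$ exactly when $\mathcal N(AB)\subseteq\mathcal N(A^{\mathrm T})$. BA-GMRES does so exactly when, in addition, $\mathcal R(B^{\mathrm T}BA)\subseteq\mathcal R(A)$.
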